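\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmax}{\pi_{\max}}

\begin{document}

\title{\textbf{Variance and Distribution of Randomized Consensus in Switching Directed Networks with Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the value on which a randomized consensus algorithm agrees when the network switches with memory. Each agent draws its weights from its own stationary finite-state Markov chain. We assume that the chains are independent, that their transition probabilities are within a constant factor of the stationary ones, and that agents keep some weight on their own states. For every strongly connected topology, we bound the variance of the consensus value and its distance from a Gaussian law in terms of the largest mean influence of an agent. The constants do not depend on the size or the topology of the network.

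We then consider equal-neighbor averaging, with directed links that are independent copies of a two-state Markov chain with positive transition probabilities. On vertex-transitive graphs of bounded degree, the consensus value is unbiased and its variance is comparable to $1/n$ times the empirical variance of the initial conditions. It is asymptotically normal if these are bounded and their empirical variance stays away from zero. Without symmetry there is a dichotomy: the variance vanishes along all growing connected graphs of bounded degree, for all bounded initial conditions, if and only if the links are memoryless. Any nonzero time correlation can concentrate the influence on a bounded number of agents, in graphs whose degree bound depends only on the law of a link.
\end{abstract}

\section{Introduction}

When agents average their states over unreliable directed links, they reach an agreement, but not on the average of their initial conditions. The agreed value depends on which messages were delivered. Whether the algorithm is useful for estimation depends on the law of this random value, and above all on whether it concentrates in a large network.

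For networks that are redrawn independently at each step, the first two moments are well understood. Tahbaz-Salehi and Jadbabaie \cite{TJ} express them through the dominant eigenvectors of $\E W_k$ and $\E[W_k\otimes W_k]$, where $W_k$ is the weight matrix. Preciado, Tahbaz-Salehi and Jadbabaie \cite{PTJ} evaluate these eigenvectors for directed Erd\H{o}s-R\'enyi graphs. They find that the consensus value is unbiased and that, at fixed expected degree, its variance is the empirical variance of the initial conditions times a factor of order $1/n$. Spectral bounds for other graphs appear in \cite{FZ,PTJ2}. Frasca and Hendrickx \cite{FH} prove an $O(1/n)$ bound, independent of the topology, for large classes of i.i.d.\ algorithms that preserve the expected average. Elboim, Peres and Peretz \cite{EPP} bound the variance under Poisson updates in terms of the extreme stationary weights. Beyond second moments, Shioda and Kato \cite{SK} obtain limit laws for a broadcast algorithm with random initial opinions.

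Real links, however, fail in bursts. Convergence to consensus is known for Markovian and ergodic switching \cite{MB,TJ}, and robustness to noise under Markovian switching is studied in \cite{CSL}. The variance results above all use independence in time, and we know of no topology-independent counterpart with memory. Frasca and Hendrickx \cite{FH} leave the effect of correlated updates as a question, and both \cite{PTJ} and \cite{FH} point to the distribution of the consensus value as an open problem.

This paper addresses both questions for independent agents with Markovian weights, under the mixing and self-weight assumptions (A1) and (A2) below. Theorem~\ref{thm:var} bounds the variance on every strongly connected network in terms of the largest mean influence, and gives a lower bound when the weights are nondegenerate. Theorem~\ref{thm:clt} is a Gaussian approximation in the same generality. Neither involves a spectral gap. For the update rule of \cite{PTJ} with bursty links, they show that the $1/n$ law survives on all vertex-transitive graphs of bounded degree. Theorem~\ref{thm:dich} shows that it fails on some bounded-degree graphs as soon as the time correlation is nonzero. This happens although all links have the same statistics and each $W_k$ has exactly the same law as in the memoryless model.

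Several of our tools have precedents. Charging the variance to the dissipated disagreement is the idea of \cite{FH}, and Lyapunov functions weighted by conditional influences are used in \cite{TN}. Refresh times for Markovian environments appear in \cite{BZ}. Lemma~\ref{lem:inf} is a finite-network relative of absolute continuity results for random walks on $\mathbb{Z}^d$ \cite{DL,BV}. Lemma~\ref{lem:cov} uses the Bellman function method \cite{NTV}. The mechanism in Theorem~\ref{thm:dich} is a ratchet effect \cite{R}. Related effects are known for specially designed deterministic graph sequences \cite{AKL,OT}, whereas our links are independent and identically distributed.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:var} and~\ref{sec:clt} treat the variance and the Gaussian approximation. Section~\ref{sec:burst} is devoted to bursty links, and Section~\ref{sec:concl} lists what remains open. One computation is deferred to the Appendix.

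\section{Consensus Over Switching Graphs with Memory}\label{sec:model}

\subsection{The Model}

Agents $1,\dots,n$, with $n\ge2$, start from a deterministic vector $\x(0)$ and follow
\begin{equation}\label{eq:update}
\x(k)=W_k\x(k-1),\qquad k\ge1,
\end{equation}
where $W_k=[w_{ij}(k)]$ is a stochastic matrix. Row $i$ of $W_k$ is a fixed function of $\omega_i(k)$, a stationary finite-state Markov chain with kernel $K_i$ and stationary law $\mu_i>0$. The chains of different agents are independent. We write $P=\E W_k$ and make two standing assumptions.
\begin{itemize}
\item[(A1)] For some $\Lambda\ge2$, we have $\Lambda^{-1}\mu_i(\xi')\le K_i(\xi,\xi')\le\Lambda\mu_i(\xi')$ for all $i,\xi,\xi'$.
\item[(A2)] $P$ is irreducible and, for some $\gamma\in(0,1]$, we have $\E[w_{ii}w_{ij}]\ge\gamma P_{ij}$ for all $i\ne j$.
\end{itemize}
The inequality in (A2) holds if all self-weights are at least $\gamma$. Summing it over $j\neq i$ gives $P_{ii}\ge\gamma(1-P_{ii})$, so $P_{ii}\ge\gamma/2$. For lower bounds only, we also use a nondegeneracy condition.
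\begin{itemize}
\item[(A3)] For some $\eta\in(0,1]$, we have $\var((W_k\y)_i)\ge\eta\sum_jP_{ij}(y_i-y_j)^2$ for all $i$ and all $\y\in\mathbb{R}^n$.
\end{itemize}
Until the end of Section~\ref{sec:clt}, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and $\gamma$.

Put $\theta=1-1/\Lambda$. By (A1),
\begin{equation}\label{eq:split}
K_i(\xi,\cdot)=(1-\theta)\mu_i+\theta\tilde K_i(\xi,\cdot)
\end{equation}
for a stochastic kernel $\tilde K_i$ that preserves $\mu_i$. We may therefore generate the chain by tossing a coin at each step. With probability $1-\theta$ the agent \emph{refreshes}, that is, it draws an independent sample from $\mu_i$. Otherwise it moves according to $\tilde K_i$. We say that several copies of a chain have \emph{common refreshes} if they share their coins, move independently before the first refresh, and coincide from that refresh on.

Consensus is reached almost surely. Indeed, fix a spanning tree of the graph of $P$ directed towards a root. By (A2), each agent has a state in which it gives positive weight to itself and to its parent, if it has one. If these states persist for $n$ steps, the corresponding product has a positive column and contracts $\max_ix_i-\min_ix_i$ by a fixed factor. By (A1), this happens infinitely often. Hence $W_T\cdots W_{k+1}\to\one\dd(k)^T$ as $T\to\infty$, for a random probability vector $\dd(k)$. These vectors and the consensus value $x^*$ satisfy
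\begin{equation}\label{eq:d}
\dd(k-1)^T=\dd(k)^TW_k,\qquad x^*=\dd(k)^T\x(k).
\end{equation}
We call $\pi_i=\E d_i(k)$ the \emph{mean influence} of agent $i$, and denote its extreme values by $\pi_{\min}$ and $\pmax$. We also set
\[
m=\E x^*=\sum_i\pi_ix_i(0),\qquad \sigma^2=\var(x^*),\qquad S=\sum_i\pi_i(x_i(0)-m)^2 .
\]
In the i.i.d.\ case, $\pi$ is the left eigenvector of $P$ and $\pi^T\x(k)$ is a martingale. With memory, both properties can fail.

\subsection{Bursty Links}\label{sec:GE}

Let $G$ be a connected undirected graph with degrees at most $\Delta$. Each edge carries two directed links. All links are independent stationary Markov chains on $\{\text{off},\text{on}\}$ with
\[
\Pb(\text{on}\to\text{on})=p+q\lambda,\qquad \Pb(\text{off}\to\text{on})=p-p\lambda,\qquad q=1-p .
\]
Thus $p\in(0,1)$ is the probability of being on, and $\lambda^s$ is the correlation at lag $s$. We require all four transition probabilities to be positive, which means $-\min(p/q,q/p)<\lambda<1$. As in \cite{PTJ,PTJ2}, agent $i$ gives equal weights to itself and to each $j$ for which link $(i,j)$ is on. We refer to this as the \emph{bursty link model}. The law of $W_k$ does not depend on $\lambda$.

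Assumption (A1) holds with $\Lambda$ depending only on $p,\lambda,\Delta$. Let $j$ be a neighbor of $i$, and let $Y$ count the other active links of $i$. Jensen's inequality gives
\[
\E[w_{ii}w_{ij}]=p\,\E(2+Y)^{-2}\ge p\,[\E(2+Y)^{-1}]^2\ge P_{ij}/(2+p\Delta),
\]
which is (A2). Comparing the state with no active link to the states with exactly one gives (A3) with $\eta=q^{2\Delta}/4$.

The model of \cite{PTJ} is the complete graph with $\lambda=0$. It satisfies (A1)--(A3) uniformly in $n$ when $p\le1/2$ and $np$ is bounded.

\section{Variance Analysis for Arbitrary Networks}\label{sec:var}

\subsection{Influence Given the Past}

Let $\F_k$ be generated by $\omega(1),\dots,\omega(k)$, with $\F_0$ trivial, and let $\pi_i(k)=\E[d_i(k)\mid\F_k]$. For $k\ge1$, this is a function of the current states of all $n$ agents. Our first lemma shows that these states jointly change it by only a bounded factor.

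\begin{lemma}\label{lem:inf}
For all $i$ and $k$,
\begin{equation}\label{eq:harnack}
c\,\pi_i\le\pi_i(k)\le C\pi_i .
\end{equation}
Moreover, for $k\ge1$ we can write $\pi_i(k)=\sum_Ag_{i,A}$, where $A$ ranges over sets of agents, $g_{i,A}$ is a function of $(\omega_j(k))_{j\in A}$, and
\begin{equation}\label{eq:expansion}
\sum_A2^{|A|}\|g_{i,A}\|_\infty\le C\pi_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The case $k=0$ is trivial. By (\ref{eq:split}), $K_j^s(\xi,\cdot)=(1-\theta^s)\mu_j+\theta^s\tilde K_j^s(\xi,\cdot)$. Using this identity, together with $K_j^s=K_j^{s-1}K_j$ and (A1), we see that $\psi_j^s(\xi,\xi')=K_j^s(\xi,\xi')/\mu_j(\xi')$ satisfies
\[
1-\theta^s\le\psi_j^s\le1+\Lambda\theta^{s-1},\qquad s\ge1 .
\]
The $i$th entry of $n^{-1}\one^TW_{k+T}\cdots W_{k+1}$ tends to $d_i(k)$. It is the sum, over paths $\Gamma=(i_T,\dots,i_1,i_0=i)$, of the weights $w(\Gamma)=n^{-1}\prod_{s=1}^Tw_{i_si_{s-1}}(k+s)$. For each agent $j\in\{i_1,\dots,i_T\}$, let $s_j$ be the smallest $s\ge1$ with $i_s=j$. The weight depends on the chain of $j$ only from time $k+s_j$ on. Therefore
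\[
\E[w(\Gamma)\mid\omega(k)=\xi]=\E\Big[w(\Gamma)\prod_j\psi_j^{s_j}\big(\xi_j,\omega_j(k+s_j)\big)\Big].
\]
A path visits one agent at a time, so the numbers $s_j$ are distinct. The product thus lies between $\prod_{s\ge1}(1-\theta^s)>0$ and $\prod_{s\ge1}(1+\Lambda\theta^{s-1})<\infty$. Summing over $\Gamma$ and letting $T\to\infty$ proves (\ref{eq:harnack}).

For the second claim, expand the product as $\sum_A\prod_{j\in A}(\psi_j^{s_j}-1)$. For every path,
\[
\sum_A2^{|A|}\prod_{j\in A}\|\psi_j^{s_j}-1\|_\infty\le\prod_{s\ge1}(1+2\Lambda\theta^{s-1}).
\]
Sum over $\Gamma$ for each fixed $A$. This gives finitely many bounded functions on finite sets, and we take their limits along a subsequence $T\to\infty$.
\end{IEEEproof}

By (\ref{eq:d}) and (\ref{eq:harnack}), $\pi^T\ge c\,\pi^TP$ entrywise, so all $\pi_i$ are positive.

\subsection{Dissipation of Disagreement}

For scalars or vectors $y_1,\dots,y_n$, define
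\[
\En(\y)=\sum_{i,j}\pi_iP_{ij}|y_i-y_j|^2 .
\]

\begin{lemma}\label{lem:diss}
Let $\phi$ be a real function and $\Psi$ a vector function on a convex set $\mathcal Z$. Suppose that
\begin{equation}\label{eq:gap}
\E\phi(Z)-\phi(\E Z)\ge\E|\Psi(Z)-\E\Psi(Z)|^2
\end{equation}
for every $Z$ taking finitely many values in $\mathcal Z$. Let $\mathbf z(t)\in\mathcal Z^n$ be $\F_t$-measurable, let $\mathbf z(k)=W_k\mathbf z(k-1)$ for $k>t$, and put $J_k=\E[\sum_id_i(k)\phi(z_i(k))\mid\F_t]$. Then, with $\Psi$ applied to each agent,
\begin{equation}\label{eq:J}
J_{k-1}-J_k\ge c\,\E[\En(\Psi(\mathbf z(k-1)))\mid\F_t],\qquad k>t .
\end{equation}
In addition,
\begin{equation}\label{eq:energy}
c\,(S-\sigma^2)\le\sum_{k\ge0}\E\,\En(\x(k))\le CS .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $z_j=z_j(k-1)$ and $w_{ij}=w_{ij}(k)$. By (\ref{eq:d}),
\[
J_{k-1}-J_k=\E\Big[\sum_i\pi_i(k)\Big\{\sum_jw_{ij}\phi(z_j)-\phi\Big(\sum_jw_{ij}z_j\Big)\Big\}\Bigm|\F_t\Big].
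\]
By (\ref{eq:gap}), the term in braces is at least
\[
\sum_{j<l}w_{ij}w_{il}|\Psi(z_j)-\Psi(z_l)|^2\ge w_{ii}\sum_jw_{ij}|\Psi(z_i)-\Psi(z_j)|^2 .
\]
Now apply (\ref{eq:harnack}), condition on $\F_{k-1}$, and use (A1) and (A2). This gives (\ref{eq:J}).

Next take $t=0$, $\mathbf z=\x$, $\phi(x)=(x-m)^2$ and $\Psi(x)=x$. Then $J_0=S$ and $J_k\to\sigma^2$, which gives the upper bound in (\ref{eq:energy}). In this case the term in braces is also at most $\sum_jw_{ij}(z_i-z_j)^2$. Hence $J_{k-1}-J_k\le C\,\E\,\En(\x(k-1))$, which gives the lower bound.
\end{IEEEproof}

\subsection{Variance of the Consensus Value}

We reveal the states one agent at a time. Let $\F_{k,i}$ be generated by $\F_{k-1}$ and $\omega_1(k),\dots,\omega_i(k)$, and write
\[
\partial_{k,i}Z=\E[Z\mid\F_{k,i}]-\E[Z\mid\F_{k,i-1}] .
\]
Revealing one state changes the prediction of all future weights of that agent. The next lemma shows that the total effect is still controlled by $\En$.

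\begin{lemma}\label{lem:incr}
There are random variables $G^k_{ij}\ge0$, with $\sum_jG^k_{ij}\le C$, such that every $\F_{k-1}$-measurable vector $\y$ satisfies
\begin{align}
|\partial_{k,i}(\dd(k-1)^T\y)|&\le C\pi_i\sum_jG^k_{ij}|y_j-y_i|,\label{eq:incr}\\
\E\Big[\sum_{i,j}\pi_iG^k_{ij}(y_j-y_i)^2\Bigm|\F_{k-1}\Big]&\le C\En(\y).\label{eq:Gform}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix $k$ and $i$. We build a second system, marked by primes, that differs from the first only in the chain of agent $i$ from time $k$ on. The state $\omega_i'(k)$ is a conditionally independent copy of $\omega_i(k)$ given $\F_{k-1}$. After time $k$, the two copies have common refreshes. Let $k+\tau$ be the time of the first of these, so that $\Pb(\tau>s)=\theta^s$. Let $\G_t$ be generated by both systems and the coins up to time $t$. Each system is Markov with respect to $(\G_t)$.

Run both systems from $\y$ at time $k-1$, and call the consensus values $y^*$ and $y^{*\prime}$. Telescoping $\dd(t)^T\y'(t)$ over $t\ge k-1$ gives
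\begin{equation}\label{eq:tele}
y^{*\prime}-y^*=\sum_{s\ge0}d_i(k+s)\alpha_s,
\end{equation}
where
\begin{equation}\label{eq:alpha}
\alpha_s=1_{\{\tau>s\}}\sum_j\big[(W'_{k+s}-W_{k+s})W'_{k+s-1}\cdots W'_k\big]_{ij}(y_j-y_i).
\end{equation}
Let $O=I-\mathbf e_i\mathbf e_i^T$ and $U_r(j)=[W_{k+r}OW_{k+r-1}O\cdots W_kO]_{ij}$. This is the weight of the paths that leave $i$ at time $k+r$, run backwards in time without returning to $i$, and end at $j$. Define $U'_r(j)$ in the same way for the primed system. Expand (\ref{eq:alpha}) as a sum over paths, $\alpha_s=\sum_\Gamma\zeta_\Gamma$, and cut each path at its last visit to $i$. The initial pieces have total weight at most one, so
\begin{equation}\label{eq:abar}
\sum_\Gamma|\zeta_\Gamma|\le\bar\alpha_s:=2\cdot1_{\{\tau>s\}}\sum_{r=0}^s\sum_j\big(U_r(j)+U'_r(j)\big)|y_j-y_i| .
\end{equation}
Define
\begin{equation}\label{eq:G}
G^k_{ij}=\sum_{s\ge0}(s+1)^2\sum_{r=0}^s\E\big[1_{\{\tau>s\}}(U_r(j)+U'_r(j))\bigm|\F_{k,i}\big].
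\end{equation}
The row sums are at most $2\sum_s(s+1)^3\theta^s\le C$. We have $\partial_{k,i}y^*=\E[y^*-y^{*\prime}\mid\F_{k,i}]$ and $\E[d_i(k+s)\mid\G_{k+s}]=\pi_i(k+s)\le C\pi_i$. Since $\alpha_s$ is $\G_{k+s}$-measurable, (\ref{eq:tele}) and (\ref{eq:abar}) give (\ref{eq:incr}).

To prove (\ref{eq:Gform}), note that $U_r(j)$ is a combination of the entries $w_{il}(k+r)$, with nonnegative coefficients that depend only on the other agents. For $r\le s$, discarding the requirement on the coin at time $k+r$ and using (A1) gives
\[
\E[1_{\{\tau>s\}}w_{il}(k+r)\mid\F_{k-1}]\le\Lambda\theta^{s-1}P_{il}\le\Lambda^2\theta^{s-1}\E[w_{il}(k+r)\mid\F_{k-1}].
\]
The same holds for the primed system. The agents are independent given $\F_{k-1}$, so
\begin{equation}\label{eq:Gmean}
\E[G^k_{ij}\mid\F_{k-1}]\le C\sum_{r\ge0}(r+1)^2\theta^r\,\E\big[(W_{k+r}\cdots W_k)_{ij}\bigm|\F_{k-1}\big].
\end{equation}
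By the Cauchy-Schwarz inequality along each path and by (\ref{eq:d}),
\[
\sum_{i,j}d_i(k+r)(W_{k+r}\cdots W_k)_{ij}(y_i-y_j)^2\le(r+1)\sum_{t=k}^{k+r}\sum_{i,j}d_i(t)w_{ij}(t)(y_i-y_j)^2 .
\]
Take expectations given $\F_{k-1}$. Use the lower bound in (\ref{eq:harnack}) on the left, and the upper bound and (A1) on the right. We obtain
\[
\sum_{i,j}\pi_i\,\E\big[(W_{k+r}\cdots W_k)_{ij}\bigm|\F_{k-1}\big](y_i-y_j)^2\le C(r+1)^2\En(\y).
\]
Together with (\ref{eq:Gmean}), this proves (\ref{eq:Gform}).
\end{IEEEproof}

\begin{theorem}\label{thm:var}
Under (A1) and (A2), every initial condition satisfies
\[
\var(x^*)\le C\,\pmax\,S .
\]
If (A3) also holds, then
\begin{equation}\label{eq:lower}
\var(x^*)\ge c\eta\,\pi_{\min}S\qquad\text{and}\qquad\var(x^*)\ge c\eta\sum_{i,j}\pi_i^2P_{ij}(x_i(0)-x_j(0))^2 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:incr} with $\y=\x(k-1)$. By the Cauchy-Schwarz inequality and (\ref{eq:energy}),
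\begin{equation}\label{eq:total}
\sum_{k,i}\pi_i\,\E\Big(\sum_jG^k_{ij}|x_j(k-1)-x_i(k-1)|\Big)^2\le CS .
\end{equation}
Since $\sigma^2=\sum_{k,i}\E(\partial_{k,i}x^*)^2$, the upper bound follows from (\ref{eq:incr}).

For the lower bounds, consider the martingale $M_k=\E[x^*\mid\F_k]$. We have
\[
M_{k+1}=\sum_ih_i\,(W_k\x(k-1))_i,\qquad h_i=\sum_l\pi_l(k+1)w_{li}(k+1)\ge c\,\pi_iw_{ii}(k+1).
\]
Let $A$ be the set of agents that refresh at both times $k$ and $k+1$, where time $1$ counts as a refresh. Condition on $\F_{k-1}$, on $A$, on $\omega(k+1)$, and on $\omega_j(k)$ for $j\notin A$. The states $\omega_i(k)$, $i\in A$, are then independent with laws $\mu_i$. By (A3), the conditional variance of $M_{k+1}$ is at least
\[
\eta\sum_{i\in A}h_i^2\sum_jP_{ij}(x_i(k-1)-x_j(k-1))^2 .
\]
Moreover, $\E[1_{\{i\in A\}}w_{ii}(k+1)^2\mid\F_{k-1}]\ge\Lambda^{-2}\gamma^2/4$. Hence
\[
2\sigma^2\ge\sum_{k\ge1}\E(M_{k+1}-M_{k-1})^2\ge c\eta\sum_{k\ge0}\E\sum_{i,j}\pi_i^2P_{ij}(x_i(k)-x_j(k))^2 .
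\]
The term $k=0$ gives the second bound in (\ref{eq:lower}). By (\ref{eq:energy}), the whole right side is at least $c\eta\pi_{\min}(S-\sigma^2)$. Since $\eta\pi_{\min}\le1$, rearranging gives the first bound.
\end{IEEEproof}

\section{Gaussian Approximation}\label{sec:clt}

To obtain a Gaussian law, we show that the predictable quadratic variation of the martingale $\E[x^*\mid\F_{k,i}]$ is nearly deterministic. In the next three lemmas we assume $|x_i(0)|\le1$ for all $i$, and we write $\ell_i=\log(e/\pi_i)$.

The first step is that $x^*$ is only weakly correlated with the influence of any one agent. When $\pi$ is uniform, Theorem~\ref{thm:var} and the Cauchy-Schwarz inequality bound this covariance by $Cn^{-3/2}$, which is not enough for our purpose. The following lemma gives $Cn^{-2}\log n$.

\begin{lemma}\label{lem:cov}
For all $i$ and $t$, we have $|\cov(x^*,d_i(t)\mid\F_t)|\le C\pmax\pi_i\ell_i$.
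\end{lemma}

\begin{IEEEproof}
Let $\y(t)=\mathbf e_i$ and $\y(k)=W_k\y(k-1)$ for $k>t$, so that $y^*=d_i(t)$. On $[-1,1]\times[0,1]$, define
\[
\phi(x,y)=yx^2+13\,y\log y,\qquad\Psi(x,y)=\tfrac12\big(\sqrt y,\;x\sqrt y\big).
\]
We first verify (\ref{eq:gap}). Fix $(x_0,y_0)$ with $y_0>0$, and put $\delta=x-x_0$, $u=\sqrt y$ and $\epsilon=\sqrt y-\sqrt{y_0}$. The excess of $\phi(x,y)$ over the tangent plane at $(x_0,y_0)$ is
\[
u^2\delta^2+2x_0\delta(y-y_0)+13\big(y\log(y/y_0)-y+y_0\big).
\]
The last term is at least $13\epsilon^2$, because $\log r\ge1-1/r$ for $r=\sqrt{y/y_0}$. Since $y-y_0=2u\epsilon-\epsilon^2$, the middle term is at most $4|u\delta\epsilon|+4\epsilon^2\le u^2\delta^2/2+12\epsilon^2$ in absolute value. The excess is therefore at least
\[
\tfrac12u^2\delta^2+\epsilon^2\ge\tfrac14\big(\epsilon^2+(u\delta+x_0\epsilon)^2\big)=|\Psi(x,y)-\Psi(x_0,y_0)|^2 .
\]
Taking $(x_0,y_0)=\E Z$ and averaging proves (\ref{eq:gap}). If $y_0=0$, both sides of (\ref{eq:gap}) vanish.

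Apply Lemma~\ref{lem:diss} to $z_j(k)=(x_j(k),y_j(k))$. We have $J_t\le\pi_i(t)$, and Jensen's inequality gives $J_k\ge13\,\pi_i(t)\log\pi_i(t)$. With $u_j=\sqrt{y_j}$ and $v_j=x_j\sqrt{y_j}$, it follows from (\ref{eq:J}) and (\ref{eq:harnack}) that
\begin{equation}\label{eq:uv}
\sum_{k\ge t}\E[\En(\mathbf u(k))+\En(\mathbf v(k))\mid\F_t]\le C\pi_i\ell_i .
\end{equation}
For any agents $a,j,l$, we have $|y_l-y_a|\le(u_l-u_a)^2+2u_a|u_l-u_a|$ and $u_a|x_j-x_a|\le|v_j-v_a|+|u_j-u_a|$. Hence
\[
|x_j-x_a|\,|y_l-y_a|\le4\big[(u_l-u_a)^2+(u_j-u_a)^2+(v_j-v_a)^2\big].
\]
By Lemma~\ref{lem:incr}, for $k>t$,
\[
\sum_a\E\big[|\partial_{k,a}x^*|\,|\partial_{k,a}y^*|\bigm|\F_{k-1}\big]\le C\pmax\big[\En(\mathbf u(k-1))+\En(\mathbf v(k-1))\big].
\]
The covariance equals $\sum_{k>t}\sum_a\E[\partial_{k,a}x^*\,\partial_{k,a}y^*\mid\F_t]$, so (\ref{eq:uv}) completes the proof.
\end{IEEEproof}

The second step is that observing a few agents for a short time says little about $x^*$.

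\begin{lemma}\label{lem:few}
Let $B$ be a set of agents and $s\ge0$. Let $\mathcal B$ be generated by $\F_{k,i}$ and the states $\omega_j(t)$ with $j\in B$ and $t\le k+s$. Then
\[
\big|\E[x^*\mid\mathcal B]-\E[x^*\mid\F_{k,i}]\big|\le C\pmax|B|(s+1).
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\F_{k,i}$ and consider three systems that share the chains of all agents outside $B$. In the first two, the agents of $B$ follow two prescribed trajectories up to time $k+s$. In the third, they follow their conditional law. After time $k+s$, the three copies of each agent $j\in B$ have common refreshes, the first at time $T_j$. The weight matrices then differ only in the rows indexed by $\mathcal D=\{(j,t):j\in B,\ k\le t<T_j\}$.

Expand $n^{-1}\one^TW_T\cdots W_k\x(k-1)$ over paths. A path that uses no row in $\mathcal D$ has the same weight in all three systems. The remaining paths therefore also have the same total weight. Evaluating this total in the third system and letting $T\to\infty$, we find that the first two consensus values differ by at most $2\sum_{(j,t)\in\mathcal D}d_j(t)$, where $\dd$ belongs to the third system. The event $\{T_j>t\}$ is known at time $t$. By (\ref{eq:harnack}), the expected difference is at most
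\[
C\sum_{j\in B}\pi_j\sum_{t\ge k}\Pb(T_j>t)\le C\pmax|B|(s+1).
\]
Averaging over the second prescribed trajectory gives the claim.
\end{IEEEproof}

\begin{lemma}\label{lem:Q}
The variable $Q=\sum_{k,i}\E[(\partial_{k,i}x^*)^2\mid\F_{k,i-1}]$ has mean $\sigma^2$ and satisfies
\[
\var(Q)\le C\pmax^3\log^2(e/\pmax)\,S .
\]
\end{lemma}

\begin{IEEEproof}
The mean is $\sigma^2$ by orthogonality of martingale increments. The terms of $Q$ up to and including $(k,i)$ are $\F_{k,i-1}$-measurable. The sum of the later terms has conditional mean $\var(x^*\mid\F_{k,i})$ given $\F_{k,i}$.

Use the two systems from the proof of Lemma~\ref{lem:incr}, with $\y=\x(k-1)$, and let $\Hh$ be generated by $\F_{k,i}$ and $\omega'_i(k)$. By the previous paragraph,
\[
\partial_{k,i}Q=\E\big[\var(x^*\mid\Hh)-\var(x^{*\prime}\mid\Hh)\bigm|\F_{k,i}\big].
\]
The difference of variances equals $\cov(x^*,x^*-x^{*\prime}\mid\Hh)+\cov(x^{*\prime},x^*-x^{*\prime}\mid\Hh)$. We bound the first covariance. The second has the same bound, because the construction and $\bar\alpha_s$ are symmetric in the two systems.

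In view of (\ref{eq:tele}), consider
\begin{align*}
\cov(x^*,d_i(k+s)\alpha_s\mid\Hh)={}&\E\big[\alpha_s\cov(x^*,d_i(k+s)\mid\G_{k+s})\bigm|\Hh\big]\\
&+\E\big[(x^*-\E[x^*\mid\Hh])\,\pi_i(k+s)\,\alpha_s\bigm|\Hh\big].
\end{align*}
By the Markov property and Lemma~\ref{lem:cov}, the first term is at most $C\pmax\pi_i\ell_i\E[\bar\alpha_s\mid\Hh]$ in absolute value.

In the second term, substitute $\pi_i(k+s)=\sum_Ag_{i,A}$ and $\alpha_s=\sum_\Gamma\zeta_\Gamma$. Given $\Hh$, the product $g_{i,A}\zeta_\Gamma$ is determined by the history up to time $k+s$ of a set $B\ni i$ of at most $|A|+s+1$ agents. For agent $i$, this history includes the primed copy and the coins. These carry no further information about $x^*$ once the unprimed history of $i$ is known. We condition on the history of $B$ and apply Lemma~\ref{lem:few}. The second term is then bounded in absolute value by
\[
C\pmax(s+1)\sum_A(|A|+s+1)\|g_{i,A}\|_\infty\,\E[\bar\alpha_s\mid\Hh]\le C\pmax\pi_i(s+1)^2\,\E[\bar\alpha_s\mid\Hh],
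\]
where we used (\ref{eq:abar}) and (\ref{eq:expansion}).

Summing over $s$ and recalling (\ref{eq:G}), we get
\[
|\partial_{k,i}Q|\le C\pmax\pi_i\ell_i\sum_jG^k_{ij}|x_j(k-1)-x_i(k-1)| .
\]
Finally, $\pi_i\ell_i^2\le2\pmax\log^2(e/\pmax)$. The claim follows from (\ref{eq:total}) and $\var(Q)=\sum_{k,i}\E(\partial_{k,i}Q)^2$.
\end{IEEEproof}

Let $\Phi$ be the standard normal distribution function. We use the inequality of Heyde and Brown \cite{HB}; see also \cite{Ha}. It states that there is an absolute constant $C_0$ such that any finite martingale difference sequence $(Z_j,\mathcal A_j)$ with $\sum_j\E Z_j^2=1$ satisfies
\begin{equation}\label{eq:HB}
\sup_t\Big|\Pb\Big(\sum_jZ_j\le t\Big)-\Phi(t)\Big|\le C_0\Big[\sum_j\E Z_j^4+\E\Big(\sum_j\E[Z_j^2\mid\mathcal A_{j-1}]-1\Big)^2\Big]^{1/5}.
\end{equation}

\begin{theorem}\label{thm:clt}
Assume (A1), (A2) and $\sigma>0$, and let $R=\max_i|x_i(0)-m|$. Then
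\[
\sup_t\Big|\Pb\Big(\frac{x^*-m}{\sigma}\le t\Big)-\Phi(t)\Big|\le C\left(\frac{\pmax^3\log^2(e/\pmax)\,R^2S}{\sigma^4}\right)^{1/5}.
\]
\end{theorem}

\begin{IEEEproof}
By shifting and scaling, we may assume $m=0$ and $R=1$. By (\ref{eq:incr}), $|\partial_{k,i}x^*|\le C\pmax$. With Theorem~\ref{thm:var}, this gives
\[
\sum_{k,i}\E(\partial_{k,i}x^*)^4\le C\pmax^2\sigma^2\le C\pmax^3S .
\]
Apply (\ref{eq:HB}) to the normalized increments $\partial_{k,i}x^*$ with $k\le T$. As $T\to\infty$, the martingale converges to $x^*$ and its predictable variation increases to $Q$, both in $L^2$. Lemma~\ref{lem:Q} completes the proof.
\end{IEEEproof}

\section{Consensus Over Bursty Links}\label{sec:burst}

We return to the model of Section~\ref{sec:GE}. Constants may now depend on $p$, $\lambda$ and $\Delta$. We write $\bar x=n^{-1}\sum_ix_i(0)$ and $s_0^2=n^{-1}\sum_i(x_i(0)-\bar x)^2$.

\subsection{Vertex-Transitive Graphs}

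If $G$ is vertex-transitive, then $\pi_i=1/n$ by symmetry. Theorems~\ref{thm:var} and~\ref{thm:clt} then give the following result, which covers rings, tori and all other connected Cayley graphs of bounded degree.

\begin{corollary}\label{cor:trans}
In the bursty link model on a connected vertex-transitive graph of degree at most $\Delta$,
\[
\E x^*=\bar x,\qquad c\,\frac{s_0^2}{n}\le\var(x^*)\le C\,\frac{s_0^2}{n}.
\]
If $s_0>0$, then also
\[
\sup_t\Big|\Pb\Big(\frac{x^*-\bar x}{\sigma}\le t\Big)-\Phi(t)\Big|\le C\left(\log^2(en)\,\frac{\max_i(x_i(0)-\bar x)^2}{\sum_i(x_i(0)-\bar x)^2}\right)^{1/5}.
\]
\end{corollary}

Thus the variance formula of \cite{PTJ} holds up to constants, however slowly the graph mixes. Normality does require the initial disagreement to be spread over many agents. For $\x(0)=\mathbf e_1$, the variable $nx^*$ is nonnegative, has mean one and has variance bounded away from zero, so its standardization cannot approach a normal law.

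\subsection{General Graphs}

Without symmetry, memory changes $\pi$. To see how, consider a walker that moves at time $t$ from $X_{t-1}$ to $X_t$ according to the corresponding row of $W_t$. Two-state chains are reversible, so $W_1\cdots W_T$ has the same law as $W_T\cdots W_1$. Hence $\Pb(X_T=i)\to\pi_i$. In other words, $\pi$ is the law of the position under the stationary distribution of the finite, irreducible and aperiodic chain $(X_t,\omega(t))$.

Let $p_0=\min(p+q\lambda,\,p-p\lambda)>0$. Given the past, the links are independent and each is on with probability at least $p_0$. At a vertex of degree $g$, any specified move, either to a neighbor or to the vertex itself, therefore satisfies
\begin{equation}\label{eq:move}
\frac{p_0}{g+1}\le\Pb(\text{move}\mid\text{past})\le\frac1{p_0g}.
\end{equation}

An $(a,b)$-\emph{junction} consists of two adjacent vertices $u$ and $v$, where $u$ has $a$ further neighbors and $v$ has $b$ further neighbors. Start the walker in the junction, with the links out of $u$ and $v$ in their stationary law, and stop it when it leaves $\{u,v\}$. Let $T_u$ be the probability that it leaves from $v$ when started at $u$. Let $T_v$ be the probability that it leaves from $u$ when started at $v$. Without memory, the sequence of successive distinct positions is a simple random walk, and $aT_u=bT_v$. Memory breaks this balance.

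\begin{lemma}\label{lem:junction}
If $\lambda\ne0$, there are integers $b\ge a\ge1$ such that $aT_u>bT_v$.
\end{lemma}

The proof is a computation, given in the Appendix. The imbalance may be small, but it compounds when junctions are placed in series.

\begin{theorem}\label{thm:dich}
Fix the parameters $p$ and $\lambda$ of the bursty link model.
\begin{itemize}
\item[(a)] If $\lambda=0$, then on every connected graph with degrees at most $\Delta$, and for every initial condition,
\[
c/n\le\pi_i\le C/n\quad\text{for all }i,\qquad c\,s_0^2/n\le\var(x^*)\le C\,s_0^2/n .
\]
\item[(b)] If $\lambda\ne0$, there are $\Delta,c,C$, depending only on $p$ and $\lambda$, and arbitrarily large connected graphs with degrees at most $\Delta$, whose agents can be numbered so that
\[
\pi_i\le Ce^{-ci}\qquad\text{for all }i .
\]
Each of these graphs has an agent $i$ such that $\x(0)=\mathbf e_i$ gives $\E x^*\ge c$ and $\var(x^*)\ge c$.
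\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Here $\pi^TP=\pi^T$, and $P_{ij}=(1-P_{ii})/\deg(i)$ for each neighbor $j$ of $i$. As shown in \cite{PTJ2}, $\pi_i$ is then proportional to $\deg(i)/(1-P_{ii})$. This number lies in $[1,2\Delta/p]$. Consequently $S=\min_y\sum_i\pi_i(x_i(0)-y)^2$ is comparable to $s_0^2$, and Theorem~\ref{thm:var} applies.

(b) Take $a$ and $b$ from Lemma~\ref{lem:junction}, and let $N$ be a large integer to be fixed below. The graph has layers $0,\dots,L$. Each layer consists of $b$ \emph{hubs}, indexed modulo $b$, and each hub is the center of a star with $N$ leaves. Between layers $j-1$ and $j$ we place $b$ junctions, also indexed modulo $b$. In junction $r$, the vertex $v$ is joined to all hubs of layer $j-1$, and $u$ is joined to hubs $r+1,\dots,r+a$ of layer $j$. The graph is connected, and its degrees are at most $N+a+b$. A hub in an interior layer has $a$ neighbors of type $u$, which lead down, and $b$ neighbors of type $v$, which lead up.

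Divide the walk into \emph{epochs}. A new epoch begins whenever the walker arrives at a hub from a junction. An epoch thus consists of a stay in one star, followed by a stay in one junction. We claim that, given the whole past, an epoch that begins in an interior layer ends one layer down or one layer up with respective probabilities
\begin{equation}\label{eq:updown}
\frac{aT_u}{a+b}+o(1)\qquad\text{and}\qquad\frac{bT_v}{a+b}+o(1)
\end{equation}
as $N\to\infty$, uniformly in the past and in $L$.

Call a link \emph{outer} if it goes from the current hub to a junction, or if it leaves a vertex of an adjacent junction. The number $n_0$ of outer links depends only on $a$ and $b$. Compare the actual epoch with an ideal one, in which the outer links start in their stationary law, independently of everything else. In the ideal epoch, the link by which the walker leaves the star is uniform, by symmetry. The links out of the junction vertices are independent of the walk in the star, so they are stationary when the walker enters. Hence (\ref{eq:updown}) holds exactly for the ideal epoch.

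The actual and ideal outer links can be coupled to agree from step $t_0$ on, except with probability $n_0|\lambda|^{t_0}$. Given the link states and given that a move stays within the star, the law of that move does not depend on the outer links. The two walkers can therefore move together for as long as neither leaves the star. By (\ref{eq:move}), each leaves during the first $t_0$ steps with probability at most $t_0(a+b)/(p_0N)$. So the two epochs coincide except with probability
\[
n_0|\lambda|^{t_0}+\frac{2t_0(a+b)}{p_0N}.
\]
Taking $t_0=\lceil\sqrt N\rceil$ proves (\ref{eq:updown}). The same argument shows that, in layer $L$, the probability of going down is $T_u+o(1)$.

By Lemma~\ref{lem:junction}, we can now fix $N$ and numbers $0<\rho_\uparrow<\rho_\downarrow$, all independent of $L$, with the following property. From any layer $j\ge1$, an epoch goes up with conditional probability at most $\rho_\uparrow$, and down with conditional probability at least $\rho_\downarrow$. Let $f_j$ be the stationary probability that an epoch begins in layer $j$ at a given time. Passages from $j$ to $j+1$ alternate with passages from $j+1$ to $j$, so the two have equal rates. Thus $\rho_\downarrow f_{j+1}\le\rho_\uparrow f_j$ for $1\le j<L$, and $f_j\le(\rho_\uparrow/\rho_\downarrow)^{j-1}$.

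From any position, the current epoch can end within three moves. By (\ref{eq:move}), its conditional mean duration is at most $C$. The stationary probability of being in an epoch that began in layer $j$ is therefore at most $Cf_j$. It follows that, for $j\ge1$, the stars of layer $j$ and the junctions just below them have total mean influence at most
\[
C(f_{j-1}+f_j)\le C(\rho_\uparrow/\rho_\downarrow)^j .
\]
They contain $b(N+3)$ agents. Numbering the agents by increasing layer gives $\pi_i\le Ce^{-ci}$.

Since the $\pi_i$ sum to one, this forces $\pmax\ge c$. Choose $i$ with $\pi_i=\pmax$ and let $\x(0)=\mathbf e_i$. Then $\E x^*=\pi_i\ge c$, and (\ref{eq:lower}) gives $\var(x^*)\ge c\,\pi_i^2(1-P_{ii})\ge c$.
\end{IEEEproof}

In part (b), the initial average is $1/n$. On the same graph and with the same $p$, memoryless links would give a mean of order $1/n$ and a variance of order $1/n^2$. The law of a single weight matrix therefore does not determine whether a large network is accurate, even when the time correlation is known to be small.

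\section{Conclusions and Future Work}\label{sec:concl}

For independent Markovian agents satisfying (A1) and (A2), we have obtained bounds on the variance and on the Gaussian approximation of the consensus value whose constants do not depend on the network. For the bursty link model at bounded degree, Theorem~\ref{thm:var} shows that the variance vanishes uniformly over bounded initial conditions exactly when $\pmax\to0$. This condition holds on vertex-transitive graphs, and on all connected graphs if the links are memoryless. For every nonzero correlation, it fails on some family of bounded-degree graphs.

Several questions remain. We have not optimized the exponent $1/5$ or the dependence of the constants on $\Lambda$. Our counterexamples are not regular, and their degrees may be large. It would be useful to characterize the graphs on which memory is harmless. Finally, when each link has its own memory, $\Lambda$ grows with the degree, so our estimates are not uniform for bursty links on complete graphs.

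\appendix[Transmission Through a Junction]

We prove Lemma~\ref{lem:junction} by letting first $b$ and then $a$ tend to infinity. Put $D=a+1$, $z=q/p$ and $\beta=z\lambda^2>0$. A stationary link is on at two times $s$ steps apart with probability $p^2(1+z\lambda^s)$. We also use the following consequence of the Chernoff bound: if $Y$ is binomial with parameters $g$ and $p$, then $pg/(1+Y)$ and $pg/(2+Y)$ tend to one in every $L^r$, $r<\infty$, as $g\to\infty$.

Consider an experiment that involves only the links out of $u$, in their stationary law. The walker starts at $u$, makes moves at times $1,2,\dots$, and first departs at time $\tau$. Let $E_1$ be the event that it departs to $v$. In that case it is returned to $u$ at time $\tau+1$ and resumes its moves at time $\tau+2$. Let $E_2$ be the event that its next departure is again to $v$. By symmetry, $\Pb(E_1)=1/D$ and $E_1$ is independent of $\tau$.

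\emph{The limit $b\to\infty$.} Call a move made at $v$ \emph{internal} if it does not leave the junction. By (\ref{eq:move}), the probability of making at least $r$ internal moves is $O(b^{-r})$.

A walker started at $u$ reaches $v$ with probability $1/D$. Up to an error $O(b^{-2})$, the only way for it then to leave from $u$ is to return immediately and to leave the junction at its next departure. The return has probability $(1+o(1))/b$, independently of the links out of $u$. Hence
\[
T_u=\frac1D-\frac1b\,\Pb(E_1\cap E_2^c)+o(b^{-1}).
\]

A walker started at $v$ first departs to $u$ with probability exactly $1/(b+1)$. It then leaves the junction at its first departure from $u$ with probability $a/D$. Up to an error $O(b^{-3})$, the only other way to leave from $u$ is to follow $v,u,v,u$ without waiting at $v$, and then exit. The two moves from $v$ to $u$ are $\tau+1$ steps apart. Their joint probability is $(1+z\lambda^{\tau+1})(1+o(1))/b^2$, uniformly in $\tau$. Hence
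\[
T_v=\frac{a}{D(b+1)}+\frac1{b^2}\,\E\big[1+z\lambda^{\tau+1};\,E_1\cap E_2^c\big]+o(b^{-2}).
\]
Combining the two expansions, we find that $Db\,(bT_v-aT_u)$ converges to
\begin{equation}\label{eq:Theta}
\Theta_D=1-D^2\,\Pb(E_1\cap E_2)+zD\,\E\big[\lambda^{\tau+1};\,E_1\cap E_2^c\big].
\end{equation}

\emph{The limit $D\to\infty$.} Put $\varepsilon=1/(pD)$, and write $\simeq$ for equality up to $o(1/D)$. Let $Y_t$ be the number of active links at time $t$ from $u$ to its $a$ outside neighbors. We have $\Pb(\tau=1)\simeq1-\varepsilon$ and $\Pb(\tau=2)\simeq\varepsilon$. By symmetry, $pD\,\E(2+Y_t)^{-1}=\Pb(\tau=1)$.

Let $\Pi_{jl}$ be the probability of $E_1\cap E_2$ with $j$ waiting steps before the first departure and $l$ waiting steps before the second. By (\ref{eq:move}), $\Pi_{jl}\le(p_0D)^{-(j+l+2)}$, so the terms with $j+l\ge2$ sum to $O(D^{-4})$. The main term is
\[
\Pi_{00}=p^2(1+\beta)\,\E\frac1{(2+Y_1)(2+Y_3)} .
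\]
With $M=2+pa$, we have
\[
\frac1{2+Y_t}=\frac1M-\frac{Y_t-pa}{M^2}+\frac{(Y_t-pa)^2}{M^2(2+Y_t)} .
\]
The last two terms have $L^2$ norms $O(D^{-3/2})$ and $O(D^{-2})$. The covariance of $(2+Y_1)^{-1}$ and $(2+Y_3)^{-1}$ is therefore $apq\lambda^2/M^4+O(D^{-7/2})$. It follows that
\[
D^2\Pi_{00}\simeq(1+\beta)(1-2\varepsilon+\beta/D).
\]
In $\Pi_{10}$, the link to $v$ is used at times $2$ and $4$. In $\Pi_{01}$, it is used at times $1$ and $4$. Thus $D^2\Pi_{10}\simeq(1+\beta)\varepsilon$ and $D^2\Pi_{01}\simeq(1+\beta\lambda)\varepsilon$. Adding the three terms gives
\begin{equation}\label{eq:first}
D^2\,\Pb(E_1\cap E_2)\simeq1+\beta-\beta(1-\lambda)\varepsilon+\frac{\beta(1+\beta)}D .
\end{equation}
For the last term of (\ref{eq:Theta}), we have
\begin{align}
zD\,\E[\lambda^{\tau+1};E_1]&=z\,\E\lambda^{\tau+1}\simeq\beta-\beta(1-\lambda)\varepsilon,\label{eq:second}\\
zD\,\E[\lambda^{\tau+1};E_1\cap E_2]&\simeq\beta D\,\Pi_{00}\simeq\frac{\beta(1+\beta)}D .\label{eq:third}
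\end{align}
Substituting (\ref{eq:first})--(\ref{eq:third}) into (\ref{eq:Theta}) yields
\[
\Theta_D=-\frac{2\beta(1+\beta)}{D}+o(1/D).
\]
Since $\beta>0$, we can fix $a$ so that $\Theta_D<0$. Then $bT_v<aT_u$ for all sufficiently large $b$, which proves Lemma~\ref{lem:junction}.

\begin{thebibliography}{99}

\bibitem{TJ} A. Tahbaz-Salehi and A. Jadbabaie, ``Consensus over ergodic stationary graph processes,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~1, pp.~225--230, 2010.

\bibitem{PTJ} V. M. Preciado, A. Tahbaz-Salehi, and A. Jadbabaie, ``Variance analysis of randomized consensus in switching directed networks,'' arXiv:0910.3883, 2009.

\bibitem{FZ} F. Fagnani and S. Zampieri, ``Randomized consensus algorithms over large scale networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, no.~4, pp.~634--649, 2008.

\bibitem{PTJ2} V. M. Preciado, A. Tahbaz-Salehi, and A. Jadbabaie, ``On asymptotic consensus value in directed random networks,'' arXiv:1004.3527, 2010.

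\bibitem{FH} P. Frasca and J. M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, 2013; arXiv:1111.4572.

\bibitem{EPP} D. Elboim, Y. Peres, and R. Peretz, ``The asynchronous DeGroot dynamics,'' \emph{Random Structures \& Algorithms}, vol.~65, no.~4, pp.~857--895, 2024.

\bibitem{SK} S. Shioda and D. Kato, ``Distribution of consensus in a broadcast-based consensus algorithm with random initial opinions,'' \emph{J. Appl. Probab.}, 2023, doi:10.1017/jpr.2023.9.

\bibitem{MB} I. Matei and J. S. Baras, ``Convergence results for the agreement problem on Markovian random topologies,'' in \emph{Proc. IFAC World Congress}, 2011, pp.~8860--8865.

\bibitem{CSL} S. H. Cen, V. Srivastava, and N. E. Leonard, ``Robustness and centrality in Markov-switching networks,'' arXiv:2606.25888, 2026.

\bibitem{TN} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~2, 2014.

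\bibitem{BZ} A. Bandyopadhyay and O. Zeitouni, ``Random walk in dynamic Markovian random environment,'' arXiv:math/0509066, 2005.

\bibitem{DL} D. Dolgopyat and C. Liverani, ``Non-perturbative approach to random walk in Markovian environment,'' arXiv:0806.3236, 2008.

\bibitem{BV} S. A. Bethuelsen and F. V\"ollering, ``Absolute continuity and weak uniform mixing of random walk in dynamic random environment,'' arXiv:1601.07710, 2016.

\bibitem{NTV} F. Nazarov, S. Treil, and A. Volberg, ``Bellman function in stochastic control and harmonic analysis,'' in \emph{Systems, Approximation, Singular Integral Operators, and Related Topics}. Birkh\"auser, 2001.

\bibitem{R} P. Reimann, ``Brownian motors: noisy transport far from equilibrium,'' \emph{Physics Reports}, vol.~361, pp.~57--265, 2002.

\bibitem{AKL} C. Avin, M. Kouck\'y, and Z. Lotker, ``How to explore a fast-changing world,'' in \emph{Proc. ICALP}, 2008.

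\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' arXiv:1104.0454, 2011.

\bibitem{HB} C. C. Heyde and B. M. Brown, ``On the departure from normality of a certain class of martingales,'' \emph{Ann. Math. Statist.}, vol.~41, pp.~2161--2165, 1970.

\bibitem{Ha} E. Haeusler, ``On the rate of convergence in the central limit theorem for martingales with discrete and continuous time,'' \emph{Ann. Probab.}, vol.~16, pp.~275--299, 1988.

\end{thebibliography}

\end{document}
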